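# A cascade of mutation thresholds for the number of equilibria in large random evolutionary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the equilibria of the replicator-mutator equation for two-player games with $n$ strategies. The payoff entries are independent and uniformly distributed on a non-negative interval, and each strategy mutates with a fixed probability $q$ to a uniformly chosen other strategy. We find explicit thresholds $0=q_1<q_2<\cdots$, increasing to a limit $q_\infty$, such that the following holds with probability tending to one as $n\to\infty$. If $q_{k-1}<q<q_k$, there are $\exp(n^{2/(k+2)+o(1)})$ equilibria, and in almost all of them exactly $k$ strategies have frequency at least $(\log n)^{-4}$. If $q>q_\infty$, there is exactly one equilibrium. For payoffs in $[0,1]$, $q_2\approx0.1238$ and $q_\infty=3-2\sqrt2$.

## 1 Introduction

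### 1.1 The replicator-mutator equation

Consider an infinite population whose members play a two-player game with $n$ strategies and payoff matrix $A$. Its state is a point $x$ of the probability simplex $\Delta\subset\mathbb R^n$. Strategy $i$ has fitness $f_i(x)=(Ax)_i$, and the mean fitness is $\bar f=\sum_i x_if_i$. If an offspring of type $j$ becomes type $i$ with probability $Q_{ji}$, then

$$\dot x_i=\sum_{j=1}^n x_jf_j(x)Q_{ji}-x_i\bar f(x).\tag{1}$$

Throughout, $Q_{ii}=1-q$ and $Q_{ji}=q/(n-1)$ for $j\ne i$. An *equilibrium* is a zero of (1) in $\Delta$, and $\mathcal N$ denotes the number of equilibria.

### 1.2 The replicator-mutator equation for random two-player games

Duong and Han [7] ask how mutation affects the complexity and diversity of an evolving population, as measured by $\mathcal N$. They answer this question for two-strategy social dilemmas with uniformly distributed payoffs.

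**Theorem 1.1** ([6, 7]). *Let $0<q<1/2$. The random Snow-Drift and Harmony games of [7] almost surely have two equilibria. In the Stag Hunt and the Prisoner's Dilemma, the probabilities of one, two and three equilibria are explicit piecewise algebraic functions of $q$.*

Chen, Deng, Duong and Han [3] treat Gaussian payoffs and name games with more strategies as a challenge for future work. The recent paper [16] considers several populations, each with two strategies and no mutation.

Related work on many strategies goes in two directions.

- **Mutation without frequency dependence.** In Kingman's house-of-cards model [10], a single threshold decides whether part of the population condenses at the largest fitness.
- **Random interactions without mutation.** Gaussian bimatrix games have exponentially many Nash equilibria in expectation [2, 12]. Gaussian vector fields show a transition from one equilibrium to exponentially many in expectation [8]. Typical counts have been obtained by the second moment method for spherical spin glasses [17], and by the replica method for Lotka–Volterra systems [13].

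We know of no earlier determination of the typical size of $\mathcal N$ for (1) with many strategies and $q>0$.

**Random games with many strategies.** We keep the uniform payoffs and the fixed mutation probability of [7], impose no ordering on the payoffs, and let $n\to\infty$. The entries $A_{ij}$ are independent with

$$A_{ij}\sim U(\mu-\tfrac12,\mu+\tfrac12),\qquad \mu\ge\tfrac12 .$$

Multiplying $A$ by a positive constant does not change the equilibria, so this covers every non-negative interval.

### 1.3 Main results

Let $\bar U_k$ be the average of $k$ independent $U(0,1)$ variables, and put

$$J_k=\mathbb E[1/\bar U_k],\qquad q_\infty=\big(\sqrt{2\mu+1}-\sqrt{2\mu}\big)^2,\qquad q_k=\frac{2q_\infty}{J_k}.\tag{2}$$

Then $0=q_1<q_2<\cdots$ and $q_k\to q_\infty$ (see Section 2.1). We call strategy $i$ *common* at $x$ if $x_i\ge(\log n)^{-4}$. We write *whp* for "with probability tending to one as $n\to\infty$".

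**Theorem 1.2.** *In the model above, fix $\mu\ge1/2$ and $q\in(0,1)$.*

1. *If $q_{k-1}<q<q_k$ for some $k\ge2$, then*
$$\frac{\log\log\mathcal N}{\log n}\longrightarrow\frac{2}{k+2}\qquad\text{in probability}.$$
*Moreover, the proportion of equilibria with exactly $k$ common strategies tends to one in probability.*
2. *If $q>q_\infty$, then whp $\mathcal N=1$. The equilibrium is locally asymptotically stable and satisfies $x_i=(1+o(1))/n$ uniformly in $i$.*

Thus mutation removes equilibria through infinitely many phase transitions. At each one, a typical equilibrium gains one common strategy.

**Box 1: Equilibria of a large random game with payoffs uniform on $[0,1]$**

| Mutation probability | Number of equilibria, whp | Common strategies in a typical equilibrium |
|---|---|---|
| $0<q<q_2=\frac{3-2\sqrt2}{2\log2}\approx0.1238$ | $\exp(n^{1/2+o(1)})$ | $2$ |
| $q_2<q<q_3\approx0.1457$ | $\exp(n^{2/5+o(1)})$ | $3$ |
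| $q_3<q<q_4\approx0.1539$ | $\exp(n^{1/3+o(1)})$ | $4$ |
| $q_{k-1}<q<q_k$ | $\exp(n^{2/(k+2)+o(1)})$ | $k$ |
| $q>3-2\sqrt2\approx0.1716$ | $1$ | $0$ |

The following heuristic explains the result and is not used in the proofs. Suppose that $k$ leading strategies share a mass $m$ equally and earn almost the maximal payoff against each other. Their fitness is about $\mu+m/2$, and mutation maintains a background of less fit strategies with total mass $q(\mu+m/2)J_k/m$. This is less than $1-m$ for some $m$ exactly when $q<q_k$.

The spare mass can be spread over $K$ further strategies, which creates fitness fluctuations of size $K^{-1/2}$. About $nK^{-k/2}$ strategies come this close to the maximal payoff against all the leaders. The balance $K=nK^{-k/2}$ gives $K=n^{2/(k+2)}$, and the game among these strategies should have exponentially many equilibria in $K$.

Theorem 1.2 combines the upper bounds and the uniqueness result of Section 2 (Theorems 2.4 and 2.5) with the lower bound of Section 3 (Theorem 3.7). Section 4 lists open questions.

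## 2 Upper bounds and uniqueness

Throughout, $n$ is large. The letters $c,C$ denote positive constants independent of $n$, and $\ell$ denotes a factor bounded by a fixed power of $\log n$. All three may change from line to line.

### 2.1 Equilibria and thresholds

Write $A_{ij}=\mu+X_{ij}$, $U_{ij}=\frac12-X_{ij}$ and $u=qn/(n-1)$. Equation (1) becomes

$$\dot x_i=(1-u)x_if_i+u\bar f/n-x_i\bar f .$$

The payoffs are almost surely positive. An equilibrium therefore exists, by Brouwer's theorem applied to $x\mapsto((1-u)x_if_i/\bar f+u/n)_i$. A point $x\in\Delta$ is an equilibrium if and only if, for some $\lambda$,

$$x_ig_i=u\lambda/n\quad\text{for all }i,\qquad g_i:=\lambda-f_i(x).\tag{3}$$

Indeed, summing (3) forces $\lambda=\bar f/(1-u)$. At an equilibrium every *gap* $g_i$ is positive and $x_i\ge u/n$.

By the operator norm bound for matrices with independent bounded centred entries [18, Theorem 4.4.5] and Hoeffding's inequality, whp

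$$\|X\|\le C\sqrt n,\qquad \max_j\Big|\frac1n\sum_iX_{ij}\Big|\le n^{-1/3}.\tag{4}$$

On this event $n^{-1}\sum_if_i(x)=\mu+o(1)$ uniformly on $\Delta$, so every equilibrium has $\lambda\in\Lambda:=[\frac13,\frac{\mu+1}{1-q}]$.

Elementary calculus gives

$$q_\infty=\max_{0\le m\le1}\frac{m(1-m)}{2\mu+m}.\tag{5}$$

We have $J_1=\infty$ and $J_2=4\log2$. Since $\bar U_k$ is the mean of its $k$ leave-one-out averages, Jensen's inequality shows that $J_k$ decreases strictly. It also gives $\mathbb E\bar U_k^{-2}\le\mathbb E\bar U_3^{-2}<\infty$ for $k\ge3$, so $J_k\to2$ by the law of large numbers. Hence $q_k$ increases strictly to $q_\infty$.

### 2.2 Equilibria with few small gaps

We first show that the strategies with small gaps determine the whole state.

**Lemma 2.1.** *Assume (4). Let $\gamma n^{1/4}\to\infty$, let $I\subset[n]$ have size $o(n)$, and let $f=Ax+\tau$ with a fixed $\tau\in[0,n^{-3}]^n$. Suppose that $(x,\lambda),(x',\lambda')\in\Delta\times\Lambda$ both satisfy $x_ig_i=u\lambda/n$ and $g_i\ge\gamma$ for all $i\notin I$. Then*
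$$\|x-x'\|_2+|\lambda-\lambda'|\le C\sqrt n\,\|x_I-x'_I\|_1 .$$

*Proof.* Put $z=x-x'$, so that $f-f'=Xz$. For $i\notin I$,

$$z_i=D_i\big(\lambda'(Xz)_i-(\lambda-\lambda')f'_i\big),\qquad D_i=\frac{u}{ng_ig_i'}.\tag{6}$$

Here $c/n\le D_i\le1/(n\gamma^2)=o(n^{-1/2})$, and so $\sum_{i\notin I}D_if_i'\ge c$. The identity $\lambda'D_i=D_if_i'+x_i/\lambda$ then gives $\|D\|_1\le C\sum_{i\notin I}D_if_i'$. Summing (6) and using $\sum_iz_i=0$, we obtain

$$|\lambda-\lambda'|\le C\,\frac{\|D\|_2\|Xz\|_2+\|z_I\|_1}{\|D\|_1}.$$

Insert this in (6) and use $\|D\|_2^2\le\|D\|_1\|D\|_\infty$ to get

$$\|z_{I^c}\|_2\le C\|D\|_\infty\|Xz\|_2+C\|z_I\|_1\le o(1)\|z\|_2+C\|z_I\|_1 .$$

Thus $\|z\|_2\le C\|z_I\|_1$, and the bound on $\lambda-\lambda'$ follows. ∎

**Lemma 2.2.** *Let $\gamma n^{1/4}\to\infty$ and let $R=o(n)$ be a positive integer. Whp, at most $n^{CR}$ equilibria satisfy $\#\{i:g_i<\gamma\}\le R$.*

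*Proof.* Let $\tau$ be uniform on $[0,n^{-3}]^n$ and independent of $A$, and add $\tau_i$ to every entry in row $i$. This changes the law of the matrix by at most $1/n$ in total variation, so we may count equilibria of the perturbed game.

Fix $A$ satisfying (4), a set $I$ of size $R$, and $\tau_{I^c}$. Let $\Omega$ be the set of $(x,\lambda)$ that satisfy the conditions of Lemma 2.1 and have $\min_ix_i\ge u/n$. This set does not depend on $\tau_I$. The remaining equilibrium equations are

$$\tau_i=\lambda-(Ax)_i-\frac{u\lambda}{nx_i},\qquad i\in I .$$

By Lemma 2.1, on $\Omega$ the right-hand side is an $n^C$-Lipschitz function of $x_I\in[0,1]^I$. By the area formula, the integral of the number of solutions over $\tau_I$ is at most $n^{CR}$. Their expected number is therefore at most $n^{(C+3)R}$. Sum over the at most $n^R$ sets $I$ and apply Markov's inequality. ∎

### 2.3 The number of small gaps

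For $z\in[0,1]^n$ with $\sum_jz_j\le1$, let

$$N_z(s)=\#\{i:(Xz)_i>s\},\qquad G_z(s)=\mathbb P(a\cdot z>s),$$

where $a$ is an independent copy of a row of $X$. The next lemma is a version of the margin bound of Schapire, Freund, Bartlett and Lee [15]. The sampling step is also used for approximate Nash equilibria in [11].

**Lemma 2.3.** *Let $\gamma=\gamma_n\in[n^{-1/2},1]$ and $R=C\gamma^{-2}\log^2n$ with $C$ large. Whp, for all $z$ and $s$,*
$$N_z(s+\gamma)\le2nG_z(s)+R,\qquad nG_z(s+\gamma)\le2N_z(s)+R .$$

*Proof.* Let $\tilde z$ be the average of $L=\lceil32\gamma^{-2}\log n\rceil$ independent vectors, each equal to the $j$th basis vector with probability $z_j$, and to $0$ otherwise. For every fixed $a\in[-\frac12,\frac12]^n$, Hoeffding's inequality gives $|a\cdot(z-\tilde z)|\le\gamma/4$ except with probability $n^{-3}$. Hence some value of $\tilde z$ satisfies

$$\|X(z-\tilde z)\|_\infty\le\gamma/4,\qquad \mathbb P_a\big(|a\cdot(z-\tilde z)|>\gamma/4\big)\le1/n .$$

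Choose $s'\in\frac\gamma2\mathbb Z\cap[s+\frac\gamma4,s+\frac{3\gamma}4]$. Then $N_z(s+\gamma)\le N_{\tilde z}(s')\le N_z(s)$, and the same holds for $G$ up to errors $1/n$.

For fixed $(\tilde z,s')$, the variable $N=N_{\tilde z}(s')$ is binomial with mean $nG_{\tilde z}(s')$. By Chernoff's bound, $N\le2\mathbb EN+R/2$ and $\mathbb EN\le2N+R/2$ except with probability $2e^{-R/4}$. Only $|s'|\le1/2$ matters, so a union bound over $C(n+1)^L/\gamma$ pairs completes the proof. ∎

**Theorem 2.4.** *Fix $k\ge2$ and $q\in(0,1)$. The following statements hold whp.*

(a) *At most $\exp(\ell n^{2/(k+2)})$ equilibria have $k$ or more common strategies.*

(b) *If $q>q_{k-1}$, at most $\exp(C\log^5n)$ equilibria have fewer than $k$ common strategies.*

*Proof.* (a) Take $\gamma=n^{-1/(k+2)}\log n$ in Lemma 2.3, and let $x$ be such an equilibrium. The uniform density on an interval of length $x_j$ differs from its translate by $3\gamma$ by at most $6\gamma/x_j$ in $L^1$. Applying this to $k$ common strategies shows that the $k$th finite difference of $G_x$ with step $3\gamma$ is bounded by $(6\gamma\log^4n)^k$. Since $G_x$ is non-increasing,

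$$G_x(s-2\gamma)\le2^kG_x(s+\gamma)+\ell\gamma^k .$$

For $s=\lambda-\mu$ we have $N_x(s)=0$, so $nG_x(s+\gamma)\le R$. Therefore

$$\#\{i:g_i<\gamma\}=N_x(s-\gamma)\le2nG_x(s-2\gamma)+R\le CR+\ell n\gamma^k\le\ell n^{2/(k+2)} .$$

Lemma 2.2 gives the claim.

(b) Take $\gamma=1/\log n$. By Lemma 2.2, it suffices to show that each such equilibrium has $O(\log^4n)$ gaps below $\gamma$.

Choose a set $H$ of $k-1$ strategies containing the common ones. Write $x=y+r$, where $y$ is the restriction of $x$ to $H$, and put $m=\sum_jy_j$. Since $\|r\|_2^2\le\log^{-4}n$, Hoeffding's inequality gives $G_r(\gamma)\le e^{-2\log^2n}$. By Lemma 2.3 for $X$ and $-X$, we have $|(Xr)_i|\le2\gamma$ for all but $O(\log^4n)$ exceptional indices.

Suppose that a non-exceptional index has a gap below $\gamma$. Then $\lambda\le\mu+m/2+3\gamma$. As $\lambda/(\lambda-f_i)$ decreases in $\lambda$, every non-exceptional $i$ satisfies

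$$x_i\ge\frac{q(\mu+m/2)}{n\big(5\gamma+\sum_{j\in H}y_jU_{ij}\big)} .$$

Fix $s>0$. Whp, the averages $n^{-1}\sum_i(s+\sum_{j\in H}y_jU_{ij})^{-1}$ are within $o(1)$ of their means, uniformly in $H$ and $y$. This follows from Hoeffding's inequality and a union bound over $H$ and a net of vectors $y$. By convexity and symmetry, each mean is at least $\mathbb E(s+m\bar U_{k-1})^{-1}$. Summing over the non-exceptional $i\notin H$ therefore gives

$$F_s(m):=q(\mu+m/2)\,\mathbb E\frac1{s+m\bar U_{k-1}}-(1-m)\le o(1).$$

As $s\downarrow0$, the continuous functions $F_s$ increase to $q(\mu+m/2)J_{k-1}/m-(1-m)$. By (5) and $q>q_{k-1}$, this limit lies in $(0,\infty]$ for every $m\in[0,1]$. By compactness, $\min_mF_s(m)>0$ for some $s>0$, a contradiction. ∎

### 2.4 Uniqueness above the last threshold

**Theorem 2.5.** *Part 2 of Theorem 1.2 holds.*

*Proof.* Let $\gamma=1/\log n$, and define

$$b_j(x,\lambda)=\frac{u\lambda}{n\max\{\lambda-f_j(x),\gamma\}} .$$

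We claim that whp $\|Xb(x,\lambda)\|_\infty=o(1)$, uniformly on $\Delta\times\Lambda$.

Sample $L=\lceil\log^5n\rceil$ basis vectors as in Lemma 2.3. Some value $\tilde x$ of their average satisfies $n^{-1}\|X(x-\tilde x)\|_2^2\le1/L$. Round $\lambda$ to $\tilde\lambda\in n^{-1}\mathbb Z$ and put $\tilde b=b(\tilde x,\tilde\lambda)$. Then $\|b-\tilde b\|_1\le C\gamma^{-2}L^{-1/2}=o(1)$.

For fixed $(\tilde x,\tilde\lambda)$, the vector $\tilde b$ depends on at most $L$ columns of $X$, and its entries are at most $C/(n\gamma)$. These columns contribute $o(1)$ to $(X\tilde b)_i$. Conditionally on them, the other columns contribute at most $\gamma$ in absolute value, except with probability $2\exp(-cn\gamma^4)$. A union bound over the $Cn^{L+2}$ choices of $(\tilde x,\tilde\lambda,i)$ proves the claim.

Now let $x$ be an equilibrium. Put $I=\{i:g_i<\gamma\}$ and $m=\sum_{i\in I}x_i$. By (3), $|I|\le Cn\gamma=o(n)$. The vector $x-b$ is non-negative and has mass at most $m$, so $f_i\le\mu+m/2+o(1)$ for all $i$. If $I$ is non-empty, then $\lambda\le\mu+m/2+o(1)$.

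On the other hand, Cauchy–Schwarz and (4) give

$$(1-m)(\lambda-\mu+o(1))\ge\Big(\frac{u\lambda}n\sum_{i\notin I}\frac1{g_i}\Big)\Big(\frac1n\sum_{i\notin I}g_i\Big)\ge q\lambda-o(1).$$

Together these bounds imply $q\le m(1-m)/(2\mu+m)+o(1)$, contradicting (5). So $I$ is empty for every equilibrium, and Lemma 2.1 gives uniqueness.

Since $x=b$, we have $f_i=\mu+o(1)$, and hence $nx_i=1+o(1)$. The linearisation at $x$ sends a vector $z$ with zero sum to

$$\Big(-(1-u)g_iz_i+(1-u)x_i(Xz)_i+(u/n-x_i)(z\cdot Xx+x\cdot Xz)\Big)_i .$$

By (4), this map is $-q\mu\,\mathrm{Id}+o(1)$ in operator norm, which proves stability. ∎

## 3 Lower bounds

Fix $k\ge2$, $0<q<q_k$ and $0<\delta<1/(10(k+2))$. We construct random trial states and apply the second moment method to a weighted count of those that nearly solve (3).

Choosing weights to remove correlations is an idea used for random satisfiability by Achlioptas and Peres [1]. Our weights match finitely many Gaussian moments, as in the hidden-direction constructions of [5]. We also need the following result.

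**Lemma 3.1** (Rudelson and Vershynin [14, Theorem 1.1]). *If a random vector has independent coordinates with densities at most $a$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(Ca)^d$, where $C$ is an absolute constant.*

### 3.1 The leading strategies

Let $m$ be the maximiser in (5). Since $q<q_k$,

$$B:=q(\mu+m/2)J_k/m<1-m .$$

Define $\kappa=\frac23(1-m-B)$ and

$$t=\sqrt{2\delta\log n},\qquad K^{1+k/2}=\frac{n^{1-\delta}}{t^{k+1}},\qquad 12\sigma^2=\frac{7\kappa^2}{3K},$$

$$\lambda=\mu+\frac m2+\sigma t,\qquad \nu=\frac{u\lambda}n .$$

Then $n^{10\delta}\le K\le n^{(1-\delta)/2}$ and $\sigma\asymp K^{-1/2}$.

Consider the number of $k$-sets $H$ such that $U_{ij}\le\sigma/t$ for all $i,j\in H$. Its variance divided by its squared mean is at most $C\sum_{j=1}^k(n(\sigma/t)^j)^{-j}=o(1)$. Biasing the law of $A$ by this number therefore changes it by $o(1)$ in total variation. By permutation symmetry, we may assume that $H=\{1,\dots,k\}$ has this property and that the entries outside $H\times H$ keep their original independent laws.

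Put

$$d_i=\frac mk\sum_{j\in H}U_{ij},\qquad t_i=t+\frac{d_i}\sigma,\qquad \Pi=\{i\notin H:d_i\le\sigma/t\}.$$

Thus $t\le t_i\le t+1/t$ on $\Pi\cup H$. The following properties hold whp, by Chernoff's and Hoeffding's inequalities.

- **(H1)** $|\Pi|\asymp n(\sigma/t)^k$, and $\#\{i\notin H:d_i\le s\}\le Cns^k$ for all $s\ge\sigma/t$.
- **(H2)** $n^{-1}\sum_{i:\,d_i>1/\log n}1/d_i=J_k/m+o(1)$.
- **(H3)** The origin and each basis vector of $\mathbb R^k$ lie within $1/\log n$ of some $U_{iH}:=(U_{ij})_{j\in H}$ with $i\notin H$.

From now on we condition on columns in $H$ with these properties. All estimates are uniform in those columns. Put

$$p=K/|\Pi|\asymp n^{-\delta}/t .$$

The remaining randomness consists of the independent vectors $Y_i=\sqrt{12}\,(X_{ij})_{j\notin H}$, $i\in[n]$. Their entries are independent and $U(-\sqrt3,\sqrt3)$. A generic such vector $Y$ satisfies $\mathbb Ee^{Y\cdot z}\le e^{\|z\|_2^2/2}$.

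We look for states $x\in\Delta$ of the form

$$x_i=m/k\quad(i\in H),\qquad x_{H^c}=\sqrt{12}\,\sigma v,\qquad\|v\|_2=1.\tag{7}$$

For such a state $\lambda-f_i=\sigma(t_i-Y_i\cdot v)$, so (3) reads

$$Y_i\cdot v=h_i,\qquad h_i:=t_i-\frac{\nu}{\sigma x_i}\qquad(i\in[n]).\tag{8}$$

### 3.2 Random trial states

Let $\varphi$ be the standard normal density, $L=4\sqrt{\log n}$ and $M=\lceil100/\delta\rceil$. For $i\notin H$ define

$$p_i=p\,1_{i\in\Pi},\qquad E_i=\mathbb R\setminus[-L,\min\{L,t_i-2/t\}],\qquad\varepsilon_i=p_i+\int_{E_i}\varphi .$$

The Gaussian tail bound gives $\varepsilon_i\le Cpe^{-td_i/(2\sigma)}+n^{-8}$. By (H1),

$$\sum_{i\notin H}e^{-td_i/(2\sigma)}\le CK/p,\qquad\max_i\varepsilon_i\le Cp,\qquad\sum_i\varepsilon_i\le CK.\tag{9}$$

Choose a polynomial $\pi_i$ of degree at most $M$ so that, with $w_i=1-1_{E_i}+\pi_i1_{[-1,1]}$,

$$p_it_i^a+\int h^aw_i(h)\varphi(h)\,dh=\int h^a\varphi(h)\,dh\qquad(0\le a\le M).\tag{10}$$

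This is a linear system with a fixed invertible Gram matrix and a right-hand side of size $O(\ell\varepsilon_i)$. Hence $|\pi_i|\le\ell\varepsilon_i$ on $[-1,1]$. In particular, $\tilde w_i\varphi$ is a probability density, where $\tilde w_i=w_i/(1-p_i)$.

Independently of $Y_1,\dots,Y_n$, give the indices $i\notin H$ independent labels $\xi_i$ as follows.

- With probability $p_i$, the index is *active* and carries a mark $\zeta_i\sim U(1,2)$. Let $S$ be the set of active indices.
- Otherwise it is *inactive* and carries a value $h_i$ with density $\tilde w_i\varphi$. In accordance with (8), we set $x_i=b_i:=\nu/(\sigma(t_i-h_i))$.

The denominator $\sigma(t_i-h_i)=d_i+\sigma(t-h_i)$ is always at least $2\sigma/t$. It is at least $d_i/2$ if $d_i\ge2\sigma L$, and equals $(1+o(1))d_i$ if $d_i>1/\log n$. Sum over dyadic ranges of $d_i$, using (H1), (H2) and $k\ge2$. For every choice of labels, the inactive indices satisfy

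$$\sum b_i=B+o(1),\qquad\sum b_i^2\le\frac\ell n,\qquad\frac cn\le b_i\le\frac{\ell\sqrt K}n.\tag{11}$$

For $i\in S$ we set $x_i=\kappa(\alpha+\beta\zeta_i)/K$, where $\alpha,\beta$ will enforce the two normalisations in (7). Define $\theta=(\theta_0,\dots,\theta_4)$ by

$$\theta_a=\frac1K\sum_{i\in S}\zeta_i^a\quad(a=0,1,2),\qquad\theta_3=\sum b_i,\qquad\theta_4=K\sum b_i^2 .$$

The conditions $\sum_ix_i=1$ and $\|v\|_2=1$ become

$$\kappa(\alpha\theta_0+\beta\theta_1)+\theta_3=1-m,\qquad\kappa^2(\alpha^2\theta_0+2\alpha\beta\theta_1+\beta^2\theta_2)+\theta_4=\tfrac73\kappa^2 .$$

At $\theta^*=(1,\frac32,\frac73,B,0)$, the pair $(\alpha,\beta)=(0,1)$ is a solution. It is non-degenerate because $\theta_0^*\theta_2^*-(\theta_1^*)^2=1/12$. So for a fixed small $r\in(0,\frac14)$, there is a holomorphic solution $(\alpha,\beta)(\theta)$ on the polydisc of radius $3r$ about $\theta^*$. It is real for real $\theta$ and satisfies $|\alpha|,|\beta-1|\le1/10$.

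Call $\xi$ *admissible* if $\|\theta-\theta^*\|_\infty\le2r$. An admissible $\xi$ defines a state $x(\xi)$ of the form (7). Define $h_i$ on $S\cup H$ by (8). Then $K/2\le|S|\le2K$, and

$$v_j\asymp K^{-1/2}\ (j\in S),\qquad v_j=o(K^{-1/2})\ (j\notin S),\qquad h_i=t_i-O(K^{3/2}/n)\ (i\in S\cup H).\tag{12}$$

We use a cutoff of Ehrenpreis type (see [9, Section 1.3]). Let $\chi_0$ be the convolution of $1_{[-3/2,3/2]}$ with the uniform densities on $[-a_j,a_j]$, where $a_j=1/(4j\log n)$ and $1\le j\le n+1$. It is a $C^n$ function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Differentiating the first $j$ uniform densities once each gives

$$|\chi_0^{(j)}|\le j!\,(4\log n)^j\qquad(j\le n).$$

The *cutoff with centre $z^*$ and radii $(r_a)$* is $\prod_a\chi_0((z_a-z_a^*)/r_a)$. Let $\chi$ be the cutoff with centre $\theta^*$ and all radii equal to $r$.

Let $\eta=n^{-C_1}$, where $C_1\ge30$ is a constant to be fixed in Lemma 3.6. Our weighted count is

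$$Z=\mathbb E_\xi\Big[\chi(\theta)\prod_{i=1}^n\frac{1\{|Y_i\cdot v-h_i|\le\eta\}}{2\eta\,\varphi(h_i)}\Big]=\sum_SZ_S,$$

where $Z_S$ is the contribution of labels with active set $S$.

**Proposition 3.2.** *We have $\mathbb EZ=1+o(1)$, $\mathbb EZ^2\le1+o(1)$ and $\sum_S\mathbb EZ_S^2\le e^{-K}$.*

The proof occupies the next two subsections. Let primes refer to an independent copy $\xi'$, and put $\rho=v\cdot v'\ge0$. Define

$$\Gamma_v(h)=\frac{\mathbb P(|Y\cdot v-h|\le\eta)}{2\eta},\qquad\Gamma_{v,v'}(h,h')=\frac{\mathbb P(|Y\cdot v-h|\le\eta,\ |Y\cdot v'-h'|\le\eta)}{4\eta^2}.$$

The function $\Gamma_{v,v'}$ is a probability density with marginals $\Gamma_v$ and $\Gamma_{v'}$. By independence of the rows,

$$\mathbb EZ=\mathbb E_\xi\Big[\chi(\theta)\prod_i\frac{\Gamma_v(h_i)}{\varphi(h_i)}\Big],\qquad\mathbb EZ^2=\mathbb E_{\xi,\xi'}\Big[\chi(\theta)\chi(\theta')\prod_i\frac{\Gamma_{v,v'}(h_i,h_i')}{\varphi(h_i)\varphi(h_i')}\Big].\tag{13}$$

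### 3.3 Pairs with small overlap

The factors in (13) are dependent, because $v$ and $v'$ involve all the labels. The next lemma deals with this dependence.

**Lemma 3.3.** *Let $(\xi_i)$ be at most $n$ independent random variables, and let $\Theta=\sum_iG_i(\xi_i)\in\mathbb R^d$. Let $\chi$ be a cutoff with centre $z^*$ and radii $(r_a)$, and put $|z|_r=\sum_a|z_a|/r_a$. Suppose that on the polydisc $|z_a-z_a^*|<3r_a$, the functions $\psi_i(\xi_i;z)$ are holomorphic in $z$, are bounded by $\epsilon$, and satisfy $\mathbb E\psi_i(\xi_i;z)=0$ for each fixed $z$. If $\epsilon\log n\sum_i\mathbb E|G_i|_r\to0$, then*
$$\mathbb E\Big[\chi(\Theta)\prod_i\big(1+\psi_i(\xi_i;\Theta)\big)\Big]=\mathbb E\chi(\Theta)+o(1).$$

*Proof.* Expand the product. For a set $V$ of size $j\ge1$, put $\Phi(z)=\chi(z)\prod_{i\in V}\psi_i(\xi_i;z)$, extended by zero. Then

$$\mathbb E\Phi(\Theta)=\mathbb E\sum_{W\subset V}(-1)^{|W|}\Phi\Big(\Theta-\sum_{i\in W}G_i\Big).$$

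Indeed, if $i\in W$, the argument of $\Phi$ does not involve $\xi_i$, so that term has mean zero.

The sum over $W$ is a mixed difference of order $j$. In the coordinates $z_a/r_a$, Cauchy's estimates and Leibniz's rule bound every partial derivative of $\Phi$ of order $j$ by $j!(8\epsilon\log n)^j$. Hence

$$|\mathbb E\Phi(\Theta)|\le j!\,(8\epsilon\log n)^j\prod_{i\in V}\mathbb E|G_i|_r .$$

The sum over all non-empty $V$ is at most $\sum_{j\ge1}(8\epsilon\log n\sum_i\mathbb E|G_i|_r)^j=o(1)$. ∎

We next need an Edgeworth expansion. Write $\mathrm{He}_a$ for the Hermite polynomials orthogonal with respect to $\varphi$, and put $s_{ab}=\sum_jv_j^a(v_j')^b$.

**Lemma 3.4.** *For admissible $\xi,\xi'$ with $\rho\le Cn^{-\delta/2}$, and for $|h|,|h'|\le L$,*
$$\frac{\Gamma_{v,v'}(h,h')}{\varphi(h)\varphi(h')}=\sum_{a+b\le M}c_{ab}\,\mathrm{He}_a(h)\mathrm{He}_b(h')+O(n^{-2}).$$
*Here $c_{00}=1$. The other $c_{ab}$ are fixed polynomials, without constant term, in $\rho$ and the $s_{a'b'}$ with $4\le a'+b'\le M$. The coefficients $c_{a0}$ involve only the $s_{a'0}$, and symmetrically for $c_{0b}$. For every admissible $\xi$ and $|h|\le L$,*
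$$\frac{\Gamma_v(h)}{\varphi(h)}=\sum_{a\le M}c_{a0}\mathrm{He}_a(h)+O(n^{-2})=1+O(\ell/K).\tag{14}$$

*Proof.* With $\operatorname{sinc}y=\sin y/y$, the characteristic function of $(Y\cdot v,Y\cdot v')$ is

$$\Phi(s,s')=\prod_j\operatorname{sinc}\big(\sqrt3(sv_j+s'v_j')\big).$$

Expanding $\log\operatorname{sinc}$ gives, with fixed constants $\kappa_a$,

$$e^{(s^2+s'^2)/2}\,\Phi(s,s')=\exp\Big(-\rho ss'+\sum_{a\ge2}\kappa_a\sum_j(sv_j+s'v_j')^{2a}\Big).$$

By (12), this function is bounded for complex $|s|,|s'|\le n^{\delta/4}$. Its Taylor polynomial of degree $M$ therefore approximates it within $O(n^{-20})$ on $|s|,|s'|\le\log n$. The Taylor coefficients have the stated structure.

The sets $S\setminus S'$ and $S'\setminus S$ each have at least $cK$ elements. Use the first if $|s|\ge|s'|$, and the second otherwise. Together with $|\operatorname{sinc}y|\le(1+y^2/3)^{-1/2}$, this gives

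$$|\Phi(s,s')|\le\big(1+c(s^2+s'^2)/K\big)^{-cK}\qquad(s,s'\in\mathbb R).$$

So the frequencies outside the square contribute $O(n^{-20})$. Apply Fourier inversion and divide by $\varphi(h)\varphi(h')\ge cn^{-16}$. Averaging over windows of width $2\eta$ adds an error $O(\ell\eta)$. The one-dimensional statement is proved in the same way, and $s_{a0}=O(1/K)$ for $a\ge4$. ∎

*Proof of Proposition 3.2: small overlaps.* Put $e_j=K^{-1/2}(1,\zeta_j,0)$ for active $j$, and $e_j=(0,0,K^{1/2}b_j)$ for inactive $j$. Then $v_j$ is a fixed multiple of $(\kappa\alpha,\kappa\beta,1)\cdot e_j$.

Let $\omega$ be the vector whose coordinates are the sums over $j$ of

- the nine products of a coordinate of $e_j$ and a coordinate of $e_j'$;
- the monomials of degrees $4,\dots,M$ in $(e_j,e_j')$.

All summands are non-negative. By (11), each coordinate of $\omega$ is at most

$$C|S\cap S'|/K+Cn^{-\delta}(1+\theta_0+\theta_0'),\tag{15}$$

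so its mean is $O(n^{-\delta})$. Both $\rho$ and the $s_{ab}$ appearing in Lemma 3.4 are linear in $\omega$, with bounded coefficients that are holomorphic in $(\theta,\theta')$.

Let $\hat\chi$ be the cutoff with centre $0$ and radii $n^{-\delta/2}$, and insert $\hat\chi(\omega)$ into the second expectation in (13). Lemma 3.4 then applies. The $k$ factors with $i\in H$ are $1+o(1)$. At a total relative cost $o(1)$, we may replace the others by

$$F_i(\xi_i,\xi_i';z)=\sum_{a+b\le M}c_{ab}(z)\,\mathrm{He}_a(h_i)\mathrm{He}_b(h_i'),$$

evaluated at $z=\Theta:=(\theta,\theta',\omega)$.

Regard $z$ as a free variable. For an active label, $h_i$ depends holomorphically on $z$ through $\alpha$ and $\beta$, and still equals $t_i+O(K^{3/2}/n)$. On the polydisc of Lemma 3.3 we have $F_i=1+O(\ell n^{-\delta/2})$.

For fixed $z$, the moment conditions (10) give

$$\mathbb E\,\mathrm{He}_a(h_i)=O(\ell p_iK^{3/2}/n)\qquad(1\le a\le M).$$

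Put $\bar F_i(z)=\mathbb EF_i(\xi_i,\xi_i';z)$. At the actual value $z=\Theta$, we have $c_{a0},c_{0a}=O(1/K)$ for $a\ge1$. Since $\xi_i$ and $\xi_i'$ are independent and $\sum_ip_i=K$,

$$\sum_i|\bar F_i(\Theta)-1|\le\ell\Big(\frac{K^{3/2}}n+\frac{pK^4}{n^2}\Big)=o(1).$$

Hence $\prod_iF_i=(1+o(1))\prod_i(1+\psi_i)$ uniformly, where $\psi_i=F_i/\bar F_i-1$.

Apply Lemma 3.3 to the pairs $(\xi_i,\xi_i')$. Here $\epsilon=\ell n^{-\delta/2}$, and $\sum_i\mathbb E|G_i|_r=O(1)$ by (11) and (15). Thus the part of $\mathbb EZ^2$ weighted by $\hat\chi$ is at most $1+o(1)$.

The same argument applies to $\mathbb EZ$, using (14) and only the monomials of degree at least four in $e_j$. Their cutoff equals $1$ for every admissible $\xi$. We obtain $\mathbb EZ=\mathbb E\chi(\theta)+o(1)=1+o(1)$, since $\theta\to\theta^*$ in probability.

### 3.4 Pairs with large overlap

By (15), an admissible pair with $\hat\chi(\omega)\ne1$ has $|S\cap S'|\ge cKn^{-\delta/2}$. For these pairs we can afford to divide the possible functions $\Gamma_{v,v'}$ into classes. The classification by power sums is in the spirit of [4].

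**Lemma 3.5.** *The admissible pairs can be divided into at most $e^{\ell}$ classes such that, within a class, $\Gamma_{v,v'}$ varies by at most $\eta$ in supremum norm and $\alpha,\beta,\alpha',\beta'$ vary by at most $\eta^3$. Also, $\Gamma_{v,v'}$ is $C\eta^{-2}$-Lipschitz.*

*Proof.* By Lemma 3.1, $Y\cdot v$ and $Y\cdot v'$ have bounded densities, which gives the Lipschitz bound. Gaussian smoothing at scale $\eta^4$ therefore changes $\Gamma_{v,v'}$ by $O(\eta^2)$. By Fourier inversion, it suffices to determine

$$\Phi(s)=\prod_j\operatorname{sinc}(\sqrt3\,s\cdot a_j),\qquad a_j=(v_j,v_j')\in\mathbb R^2,$$

within $\eta^{10}$ on $|s|\le\eta^{-5}$.

Let $n_0=\lceil\log^2n\rceil$. Remove $n_0$ pairs of vectors $a_j$ in succession, each time choosing a pair with maximal absolute determinant. If all remaining vectors are collinear, choose a pair containing the longest. By Cramer's rule, every vector left at the end is a combination of each removed pair with coefficients in $[-1,1]$. Write $\Phi=\Phi_0\Phi_1$, where $\Phi_0$ is the product over the removed vectors.

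If $|s\cdot a_j|>1/2$ for a remaining vector, then each removed pair contains a vector $a$ with $|s\cdot a|>1/4$. In that case $|\Phi_0(s)|\le e^{-cn_0}$. Otherwise, the series for $\log\operatorname{sinc}$ determines $\log\Phi_1(s)$, within $Cn2^{-n_0}$, from the mixed power sums of degree at most $n_0$ of the remaining vectors.

Record the removed vectors, these $O(n_0^2)$ power sums, and $\alpha,\beta,\alpha',\beta'$, all to precision $\exp(-\log^4n)$. There are $\exp(O(\log^8n))$ possible records. For two pairs with the same record, the functions $\Phi_0$ agree within $o(\eta^{10})$. At each $s$, either both $\Phi_0$ are $o(\eta^{10})$, or both expansions of $\log\Phi_1$ apply. In the latter case the expansions agree within $o(\eta^{10})$, because $|s|^{n_0}\le\exp(C\log^3n)$. ∎

*Proof of Proposition 3.2: large overlaps.* Fix a class and the active data $(S,\zeta,S',\zeta')$. Put $T=S\cap S'$ and $j=|T|$. Choose a member of the class with these data, if there is one.

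In (13), replace $\Gamma_{v,v'}$ and the active values $h_i,h_i'$ by those of this member. The integral over the inactive labels then factorises. By Lemma 3.5, the contribution of the class, conditionally on the active data, is at most $\prod_i(I_i+n^{-2})$. Here $I_i$ is the $i$th factor integrated over its inactive labels. There are three kinds of index.

**Active in exactly one copy.** Integrating out the inactive value and using (14) gives $I_i\le(1+\ell/K)\sup\tilde w_i\le1+\ell p$. These indices contribute at most $\exp(\ell pK)$.

**Inactive in both copies.** Here $I_i=\mathbb E[\tilde w_i(h)\tilde w_i(h')]$, where $(h,h')$ has density $\Gamma_{v,v'}$. The function $\tilde w_i-1$ has Gaussian mean zero and equals $-1_{E_i}+O(\ell\varepsilon_i)$. By (14) and $\mathbb P(|h|>L)\le Cn^{-8}$,

$$|\mathbb E\tilde w_i(h)-1|\le\ell\varepsilon_i/K+n^{-7},\qquad\mathbb P(h\in E_i)\le2\varepsilon_i+n^{-7},$$

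and likewise for $h'$. Therefore

$$I_i\le1+\mathbb P(h\in E_i,\ h'\in E_i)+\ell p\varepsilon_i+Cn^{-7}.$$

By (9), these indices contribute at most $e^{CK}$. If $\rho\le1/10$, the sub-Gaussian bound for $Y\cdot(v+v')$ gives

$$\mathbb P(h\in E_i,\ h'\in E_i)\le C\exp\big(-\tfrac{10}{11}(t_i-2/t)^2\big)+n^{-7}.$$

In that case (9) improves their contribution to $\exp(CKn^{-4\delta/5})$.

**Indices in $T\cup H$.** Here $h_i$ and $h_i'$ equal $t+O(1/t)$. Tilt the law of $Y$ by $\exp(tY\cdot(v+v')/(1+\rho))$. By (12), its coordinates remain independent with uniformly bounded densities.

The vectors $v+v'$ and $v-v'$ are orthogonal, and $\|v+v'\|_2\ge\sqrt2$. By Lemma 3.1, the tilted probability of the event defining $\Gamma_{v,v'}(h_i,h_i')$ is at most $C\eta\min\{1,\eta/\|v-v'\|_2\}$. Undoing the tilt multiplies this by at most $Ce^{-t^2/(1+\rho)}$. Thus

$$I_i\le\frac{C\exp\big(t^2\rho/(1+\rho)\big)}{\max\{\|v-v'\|_2,\eta\}}.\tag{16}$$

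By (15), there is $c_1\in(0,\frac12)$ such that $j\le c_1K$ implies $\rho\le1/10$. Also $|T|$ is binomial with mean $pK$, so $\mathbb P(|T|=j)\le(epK/j)^j$.

**For $cKn^{-\delta/2}\le j\le c_1K$:** the right-hand side of (16) is at most $Cn^{2\delta/11}$, and $\mathbb P(|T|=j)\le n^{-\delta j/2}$. The contribution of all classes is at most

$$e^\ell\sum_{j\ge cKn^{-\delta/2}}n^{-\delta j/2}\,n^{\delta(j+k)/5}\exp(CKn^{-4\delta/5})=o(1).$$

**For $j>c_1K$:** the numerator in (16) is at most $Cn^\delta$. Evaluate $\|v_T-v_T'\|_2$ using one fixed value of $(\alpha,\beta,\alpha',\beta')$ from the class, and call the result $D$. The denominator in (16) is at least $\frac12\max\{D,\eta\}$.

Given $S,S',\zeta$, the event $D\le y$ confines $\zeta_T'$ to a $j$-dimensional ball of radius $Cy\sqrt K$. Its probability is at most $(Cy\sqrt{K/j})^j\le(Cy)^j$. Summing over dyadic $y\ge\eta$ gives

$$\mathbb E\max\{D,\eta\}^{-j-k}\le C^K\eta^{-k}.$$

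Moreover, $\mathbb P(|T|=j)\le(Cn^{-\delta}/t)^j$. Since $t\to\infty$, the contribution of all classes is at most

$$e^\ell\sum_{c_1K<j\le2K}C^K\eta^{-k}n^{\delta k}\,t^{-j}\le e^{-K}.$$

This proves $\mathbb EZ^2\le1+o(1)$. Every admissible pair with $S=S'$ belongs to the last case, so $\sum_S\mathbb EZ_S^2\le e^{-K}$. ∎

### 3.5 From trial states to equilibria

**Lemma 3.6.** *Let $C_1$ be a sufficiently large constant. Fix an admissible $\xi$ and condition on $|Y_i\cdot v-h_i|\le\eta$ for all $i$. With probability $1-o(1)$, uniformly in $\xi$, there is an equilibrium within distance $n^{-2}$ of $x(\xi)$.*

*Proof.* On the $n$-dimensional affine space $\{(x,\lambda):\sum_ix_i=1\}$, consider

$$F_i(x,\lambda)=(Ax)_i+\frac{u\lambda}{nx_i}-\lambda .$$

At the trial point $|F_i|\le\eta$. We bound the inverse of $DF$ there. Split the tangent vectors $(z,\dot\lambda)$ into two subspaces.

- $V_1$ consists of those with $z=sx+a$, where $s\in\mathbb R$, $a$ is supported on $H$, and $s+\sum_ja_j=0$. The component $\dot\lambda$ is arbitrary, so $\dim V_1=k+1$.
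- $V_2$ consists of those with $\dot\lambda=0$, $z_{H^c}=e\perp v$ and $z_H$ constant. We parametrise it by $e$.

This is a direct sum, and the associated changes of coordinates have polynomially bounded norms.

Since $(Ax)_i=\lambda-\nu/x_i+O(\eta)$, the restriction of $DF$ to $V_1$ does not depend on the $Y_i$, apart from $O(\eta)$ terms. Let $DF^\circ$ be $DF$ with these terms removed. For $i\notin H$, its $i$th component on $V_1$ is

$$(Aa)_i+\frac\nu{x_i}\Big(\frac{\dot\lambda}\lambda-2s\Big)+s\lambda-\dot\lambda=a'\cdot U_{iH}+b'\sigma h_i+c'.\tag{17}$$

To obtain the right-hand side, substitute $A_{ij}=\mu+\frac12-U_{ij}$ and $\nu/x_i=d_i+\sigma(t-h_i)$. The linear map $(a,s,\dot\lambda)\mapsto(a',b',c')$ has a bounded inverse: one recovers $\dot\lambda/\lambda-2s$, then $a$, and then $s\lambda-\dot\lambda$.

Consider the $k+1$ rows from (H3), one active row, and one inactive row in $\Pi$. The last exists because $|S|<|\Pi|$. Suppose that (17) is at most $1$ in absolute value on these rows. The rows from (H3) give

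$$|a'|+|c'|\le C(1+|b'|\sigma L).$$

The other two rows have $|U_{iH}|\le C\sigma/t$, and their values $h_i$ differ by at least $1/(2t)$. Hence

$$|b'|\sigma/(2t)\le2+C|a'|\sigma/t .$$

It follows that $|(a',b',c')|\le\ell/\sigma$. So on $V_1$, these $k+3$ rows have least singular value at least $1/n$. By Cauchy–Binet, some $k+1$ of them form a square block whose inverse has norm at most $Cn^{k+1}$. The choice of these rows does not depend on the $Y_i$.

Condition on these $k+1$ vectors $Y_i$, and form the Schur complement of the block in $DF^\circ$. Its rows are independent. Each is the projection of $Y_i/\sqrt{12}$ onto $v^\perp$, plus a fixed vector. For any unit vector $e\perp v$, Lemma 3.1 and (14) bound the conditional density of $Y_i\cdot e$ by $C/\Gamma_v(h_i)\le Cn^8$.

Thus, with probability $1-O(1/n)$, every row of the Schur complement is at distance at least $n^{-10}$ from the span of the others. Its inverse then has norm at most $n^{11}$. Consequently $\|(DF^\circ)^{-1}\|\le n^{C_0}$, where $C_0$ does not depend on $C_1$.

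Take $C_1=2C_0+30$. Then $\|(DF)^{-1}\|\le2n^{C_0}$. Since $x_i\ge c/n$, the second derivative of $F$ is $O(n^2)$ near the trial point. The map $y\mapsto y-(DF)^{-1}F(y)$, with $DF$ frozen at the trial point, is therefore a contraction of the ball of radius $n^{-C_0-3}$ about that point. Its fixed point has positive frequencies and satisfies (3). ∎

**Theorem 3.7.** *Let $k\ge2$, $0<q<q_k$ and $\epsilon>0$. Then whp $\mathcal N\ge\exp(n^{2/(k+2)-\epsilon})$.*

*Proof.* Call $S$ *realised* if $S=\{i\notin H:x_i>\kappa/(2K)\}$ for some equilibrium $x$. In a trial state, active frequencies are at least $0.8\kappa/K$ and inactive ones are $o(1/K)$. So Lemma 3.6 gives

$$\mathbb E\sum_{S\text{ not realised}}Z_S=o(1)\,\mathbb EZ=o(1).$$

By Proposition 3.2 and the inequalities of Chebyshev and Markov, whp

$$\sum_{S\text{ realised}}Z_S\ge\frac12,\qquad\sum_SZ_S^2\le e^{-K/2}.$$

By Cauchy–Schwarz, at least $e^{K/2}/4$ sets are realised. Different sets come from different equilibria. Since $K=n^{2(1-\delta)/(k+2)+o(1)}$, the claim follows on taking $\delta$ small. ∎

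*Proof of Theorem 1.2.* Let $q_{k-1}<q<q_k$. Theorems 2.4 and 3.7 give the exponent $2/(k+2)$. By Theorem 2.4(b), and by Theorem 2.4(a) with $k+1$ in place of $k$, whp at most $\exp(\ell n^{2/(k+3)})$ equilibria have a number of common strategies other than $k$. This is a vanishing proportion of $\mathcal N$. Part 2 is Theorem 2.5. ∎

## 4 Summary and outlook

For large two-player games with independent uniform non-negative payoffs and uniform mutation, we have determined the growth exponent of $\log\mathcal N$ between consecutive thresholds, and proved uniqueness above their limit. Below $q_\infty$, mutation acts in opposite directions on two measures of diversity. Each time $q$ crosses a threshold, the number of equilibria drops to a smaller scale, while the number of common strategies in a typical equilibrium rises by one.

Several questions remain open. At $q=q_k$ with $k\ge2$, our bounds only place the exponent between $2/(k+3)$ and $2/(k+2)$, and at $q=q_\infty$ they give only $\log\mathcal N\le n^{o(1)}$. Below $q_\infty$ we count all equilibria, and we have not determined how many are stable. Finally, the proofs use the behaviour of the uniform density near its upper end point. It would be interesting to find the corresponding thresholds for other payoff distributions, for multi-player games and for non-uniform mutation.
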